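# RADIUS THEOREMS FOR STRONG REGULARITY AND STRONG SUBREGULARITY UNDER GRADIENT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance from a strongly regular or strongly subregular mapping to the loss of that property is usually measured over all Lipschitz or calm perturbations. A smooth change in the objective of an optimization problem, however, produces only a gradient. We show that, for such a mapping from an arbitrary real Banach space to its dual, the distance measured over Lipschitz gradients lies between the reciprocal of the modulus and twice that reciprocal. The lower bound is exact for every such mapping if and only if the space is a Hilbert space. In an $L_p$ space of dimension at least two, the best factor is $2^{|1-2/p|}$. An exact formula for the distance is obtained in spaces with an equivalent 2-smooth norm and in $\sigma$-finite $L_p$ spaces, $1\le p<\infty$. In every Banach space the factor is one for tilt stability of a minimizer, and also for strong subregularity when gradients are measured by their calmness modulus. The proofs rest on an interpolation theorem that requires no smooth bump function.

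**Key Words.** Conditioning, strong regularity, strong subregularity, radius theorems, structured perturbations, tilt stability.

**AMS Subject Classification.** 49J53, 49K40, 46B20, 90C31.

## 1 Introduction

The conditioning of a problem can be judged by how strongly its solution reacts to the data, or by how far the problem lies from an ill-posed one. For a linear system $Tx=y$ with a nonsingular matrix $T$, the Eckart–Young theorem ties the two together: the least norm of a matrix $B$ making $T+B$ singular is $1/\|T^{-1}\|$. In the Euclidean norm this value survives the requirement that $B$ be symmetric, because a multiple of a reflection carries any nonzero vector to any other vector. Symmetric matrices are the gradients of quadratic functions. This paper asks what becomes of that observation when the norm is arbitrary and the problem is nonlinear and infinite-dimensional.

The setting is that of a generalized equation $F(x)\ni y$, where $F:X\rightrightarrows Y$ acts between Banach spaces and a pair $(\bar x,\bar y)\in\operatorname{gph}F$ is fixed. After the treatment of metric regularity in [5], Dontchev and Rockafellar [6, Theorem 4.6] stated the radius formula

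$$\inf_{G(\bar x)=0}\Big\{\operatorname{lip}G(\bar x)\ \Big|\ F+G\text{ not strongly regular at }\bar x\text{ for }\bar y\Big\}=\frac1{\operatorname{reg}F(\bar x\,|\,\bar y)}\tag{1.1}$$

for strongly regular $F$. They gave a companion formula for strong subregularity and calm perturbations [6, Theorem 5.11]. Affine perturbations of rank one suffice for these formulas in finite dimensions [7, Section 6A], though not in general (see Example 2.3). Building on work of Ioffe [11], Gfrerer and Kruger used nonlinear perturbations to prove (1.1) in Asplund spaces [10] and the companion formula in all Banach spaces [9].

When $F:X\rightrightarrows X^*$ expresses an optimality condition, adding a smooth function $g$ to the objective adds $\nabla g$ to $F$. The perturbations constructed in the papers just cited are not of that form. The final section of [6] points out that the radius theorem gives no way of evaluating the distance to irregularity within this smaller class. Results on restricted perturbations are available for particular kinds of problems. They include quadratic optimization [20], the second-order sufficient condition in finite dimensions [2], local monotonicity in Hilbert space under symmetric linear perturbations [4], and conic systems with block structure [13], [16].

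Our aim is to treat gradient perturbations with no restriction on the strongly regular mapping $F:X\rightrightarrows X^*$ or on the real Banach space $X$. Write $\operatorname{rad}F(\bar x\,|\,\bar y)$ for the infimum in (1.1) taken over gradients only. We prove that

$$\frac1{\operatorname{reg}F(\bar x\,|\,\bar y)}\ \le\ \operatorname{rad}F(\bar x\,|\,\bar y)\ \le\ \frac2{\operatorname{reg}F(\bar x\,|\,\bar y)}.\tag{1.2}$$

The factor 2 can be replaced by 1 exactly when $X$ is a Hilbert space. Its best replacement in an $L_p$ space of dimension at least two is $2^{|1-2/p|}$. Under a smoothness or an approximation condition on $X$, we determine the radius of each individual $F$ exactly. The same results hold for strong subregularity. They come from theorems on perturbations of the form $P\circ\nabla g\circ Q$, with $P$ and $Q$ linear, and that form is general enough to contain (1.1) for arbitrary $X$ and $Y$.

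In two situations the Eckart–Young value persists in every Banach space. One is strong subregularity, when $\nabla g$ is measured by its calmness modulus. The other is tilt stability of a minimizer, which includes strong regularity of the subdifferential of a convex function.

There are two obstacles. The first is that symmetry has a price outside Hilbert space, and this accounts for the factor 2. The second is localization. As in [10], [11], we want to place a different linear perturbation near each member of a sequence of points. Those papers cut the pieces off by means of the norm. For gradients it is the potential that must be cut off, and a nonzero function with bounded support and Lipschitz gradient exists only in superreflexive spaces [3, Theorem V.3.2]. For the same reason there is no general counterpart of the Hilbert space extension theorem of Wells [19]. We use pieces with unbounded supports, and switch each one off wherever an earlier piece is active.

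Section 2 reviews the regularity properties. Sections 3 and 4 deal with the two obstacles. The radius theorems follow in Sections 5 and 6, and Section 7 applies them to optimization and variational inequalities.

## 2 Background in Strong Regularity and Subregularity

All spaces are nonzero real Banach spaces, and $\nabla$ denotes the Fréchet derivative. We use the conventions $1/0=\infty$ and $\inf\emptyset=\infty$. For a single-valued mapping $G$ defined near $\bar x$, set

$$\operatorname{lip}G(\bar x)=\limsup_{\substack{x,x'\to\bar x\\ x\ne x'}}\frac{\|G(x)-G(x')\|}{\|x-x'\|},\qquad \operatorname{clm}G(\bar x)=\limsup_{\substack{x\to\bar x\\ x\neq\bar x}}\frac{\|G(x)-G(\bar x)\|}{\|x-\bar x\|}.$$

**Definition 2.1** (regularity properties). *Let $F:X\rightrightarrows Y$ and $\bar y\in F(\bar x)$. At $\bar x$ for $\bar y$, the mapping $F$ is*

(a) *metrically regular if, for some $\kappa$, one has $d(x,F^{-1}(y))\le\kappa\, d(y,F(x))$ for all $(x,y)$ near $(\bar x,\bar y)$; the infimum of such $\kappa$ is $\operatorname{reg}F(\bar x\,|\,\bar y)$;*

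(b) *strongly regular if $\operatorname{gph}F^{-1}$ coincides near $(\bar y,\bar x)$ with the graph of a single-valued Lipschitz mapping $s$, defined on a neighborhood of $\bar y$;*

(c) *strongly subregular if, for some $\kappa$, one has $\|x-\bar x\|\le\kappa\|y-\bar y\|$ for all $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$; the infimum of such $\kappa$ is $\operatorname{subreg}F(\bar x\,|\,\bar y)$.*

These agree with the definitions in [6], by Theorems 4.2 and 5.2 there. Property (b) implies (a), (c) and local closedness of the graph, and it gives $\operatorname{reg}F(\bar x\,|\,\bar y)=\operatorname{lip}s(\bar y)$. Thus, under (b),

$$\frac1{\operatorname{reg}F(\bar x\,|\,\bar y)}=\liminf\frac{\|y-y'\|}{\|x-x'\|},\tag{2.1}$$

where $(x,y)$ and $(x',y')$ tend to $(\bar x,\bar y)$ in $\operatorname{gph}F$ with $x\ne x'$. Under (c), the same lower limit with $(x',y')$ fixed at $(\bar x,\bar y)$ equals $1/\operatorname{subreg}F(\bar x\,|\,\bar y)$.

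**Theorem 2.2** [7, Theorems 5E.1 and 5F.1] (perturbation estimate). *Let $\operatorname{gph}F$ be locally closed at $(\bar x,\bar y)$, and let $\operatorname{reg}F(\bar x\,|\,\bar y)\le\kappa<\infty$. Suppose $G(\bar x)=0$ and $\operatorname{lip}G(\bar x)\le\lambda<\infty$, with $\kappa\lambda<1$. Then*
$$\operatorname{reg}(F+G)(\bar x\,|\,\bar y)\le\frac{\kappa}{1-\kappa\lambda}.$$
*If $F$ is strongly regular at $\bar x$ for $\bar y$, so is $F+G$.*

The next example explains why quadratic potentials will not be enough. It also shows that the assertions about affine perturbations in [6, Theorems 4.6 and 5.11], made in that version for arbitrary Banach spaces, need a restriction such as the finite-dimensionality assumed in [7].

**Example 2.3** (failure of affine perturbations). *Let $X=c_0$, so that $X^*=\ell_1$, and let $F=s^{-1}$ for*
$$s(y)=\big(\max\{y_n-1/n,\,0\}\big)_{n\ge1}.$$
*Then $F$ is strongly regular at $0$ for $0$, with $\operatorname{reg}F(0\,|\,0)=\operatorname{subreg}F(0\,|\,0)=1$. Nevertheless, $F+A$ is strongly regular at $0$ for $0$ for every $A\in L(X,X^*)$.*

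**Detail.** The mapping $s$ is nonexpansive, and $\|s(y)\|/\|y\|\to1$ along $y=n^{-1/2}e_n$. This gives the moduli. By Pitt's theorem, every $A\in L(c_0,\ell_1)$ is compact. Its norm on the subspace $\{x\mid x_1=\dots=x_N=0\}$ therefore tends to zero as $N\to\infty$. That subspace contains $s(y)$ whenever $\|y\|\le1/N$, so $\operatorname{lip}(A\circ s)(0)=0$. By Theorem 2.2, $I+A\circ s$ is strongly regular at $0$ for $0$. Now $z\in(F+A)(x)$ holds exactly when $x=s(y)$ for some $y$ with $y+As(y)=z$, and then $y=z-Ax$ is small with $(x,z)$. The claim follows. □

Here $F$ is the subdifferential of the convex function equal to $\sum_n(x_n^2/2+x_n/n)$ for $x\ge0$ and to $\infty$ otherwise.

## 3 Symmetric Operators

Throughout this section and the next, $U$ is a Banach space. An operator $A\in L(U,U^*)$ is *symmetric* if $\langle Ax,x'\rangle=\langle Ax',x\rangle$ for all $x,x'$.

**Definition 3.1** (symmetric cost). *For $u\in U\setminus\{0\}$ and $w\in U^*$, let*
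$$\nu(u,w)=\frac{\|w\|}{\|u\|},\qquad \sigma(u,w)=\inf\big\{\|A\|\ \big|\ A\text{ symmetric},\ Au=w\big\}.$$
*Let $\sigma_n(u,w)$ be the same infimum over symmetric operators of rank at most $n$.*

Denote by $\delta(U)$ the least number $\delta\ge1$ such that every subspace $E\subset U^*$ of dimension at most two carries a Euclidean norm $|\cdot|$ with $\|e\|\le|e|\le\sqrt\delta\,\|e\|$. In a Hilbert space, $\delta(U)=1$. The Banach–Mazur distance from a normed plane to the Euclidean plane is at most $\sqrt2$ by John [12]. For a plane in $L_q$, $1<q<\infty$, it is at most $2^{|1/2-1/q|}$ by D. R. Lewis [14]. Hence

$$\delta(U)\le2,\qquad \delta(L_p)\le2^{|1-2/p|}\quad(1\le p\le\infty).\tag{3.1}$$

The classical reflection argument can be carried out inside such a plane.

**Lemma 3.2** (operators of rank two). *One has $\nu\le\sigma\le\sigma_2\le\delta(U)\,\nu$. Consequently,*
$$|\sigma(u,w)-\sigma(u,w')|\le2\|w-w'\|/\|u\|.\tag{3.2}$$

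**Proof.** Only the last inequality of the chain needs an argument, and we may take $w\ne0$. Choose $u^*\in U^*$ with $\|u^*\|=1$ and $\langle u^*,u\rangle=\|u\|$. Equip $E=\operatorname{span}\{u^*,w\}$ with a Euclidean norm as above, for $\delta=\delta(U)$, and write $(\cdot,\cdot)$ for its inner product. Define $T:U\to E$ by $(Tx,e)=\langle e,x\rangle$ for all $e\in E$. Then
$$|Tx|\le\|x\|,\qquad |Tu|\ge\frac{\langle u^*,u\rangle}{|u^*|}\ge\frac{\|u\|}{\sqrt\delta}.$$
Let $H$ be an orthogonal reflection of $E$, or the identity, taking $Tu/|Tu|$ to $w/|w|$. Put $A=(|w|/|Tu|)HT$, regarded as an operator into $U^*$. It has rank at most two, $Au=w$, and
$$\langle Ax,x'\rangle=\frac{|w|}{|Tu|}\,(HTx,Tx').$$
Thus $A$ is symmetric and $\|A\|\le|w|/|Tu|\le\delta\|w\|/\|u\|$. Since $\sigma(u,\cdot)$ is a seminorm, (3.2) follows from (3.1). □

**Lemma 3.3** (mean value property). *Let $\nabla g$ be Lipschitz with constant $\lambda$ on an open convex subset of $U$ containing the distinct points $a$ and $b$. Then*
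$$\sigma\big(a-b,\ \nabla g(a)-\nabla g(b)\big)\le\lambda.$$

**Proof.** Let $E$ be a finite-dimensional subspace containing $a$ and $b$. Mollify the restriction of $g$ to $E$. Near the segment $[b,a]$ this gives smooth functions $g_\varepsilon$ whose gradients converge to that of $g|_E$. Their Hessians have norm at most $\lambda$ as bilinear forms on $E$. Let $B_E$ be a cluster point, as $\varepsilon\to0$, of the forms
$$\int_0^1\nabla^2g_\varepsilon\big(b+t(a-b)\big)\,dt.$$
It is symmetric, has norm at most $\lambda$, and satisfies $B_E(a-b,z)=\langle\nabla g(a)-\nabla g(b),z\rangle$ for $z\in E$.

Order the subspaces $E$ by inclusion, and take the pointwise limit of $B_E$ along an ultrafilter containing all tails. The limit is a symmetric bilinear form on $U$ with the same bound, and it satisfies the same identity for all $z\in U$. □

The exact radius formulas will require one of the following two conditions. The two-sided estimates will require neither.

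**(S)** $U$ has an equivalent 2-smooth norm, that is, one whose square has a Lipschitz gradient.

**(A)** For every $\varepsilon>0$ there is an $n$ with the following property. For any $u\in U$ and $w\in U^*$, some $T\in L(U,U)$ of rank at most $n$ satisfies
$$\|T\|\le1+\varepsilon,\qquad\|Tu-u\|\le\varepsilon\|u\|,\qquad\|T^*w-w\|\le\varepsilon\|w\|.$$

Condition (S) holds in finite-dimensional spaces, in Hilbert spaces, and in closed subspaces of $L_p$ and $W^{m,p}$ for $2\le p<\infty$. Condition (A) is a form of the uniform approximation property of Pełczyński and Rosenthal [15], and part (a) below is the standard argument for it.

**Lemma 3.4** (reduction to bounded rank).

(a) *Condition* (A) *holds in $L_p(\mu)$ for $1\le p<\infty$ and $\sigma$-finite $\mu$.*

(b) *Under* (A), *for every $\varepsilon>0$ there is an $n$ with $\sigma_n\le(1+\varepsilon)\sigma$.*

**Proof.** (a) Take $u$ and $w$ of norm one, and let $q$ be the conjugate exponent. Choose $\varphi>0$ with $\int\varphi\,d\mu\le3$, $|u|\le\varphi^{1/p}$ and $|w|\le\varphi^{1/q}$. The map $x\mapsto\varphi^{-1/p}x$ is an isometry onto $L_p(\varphi\mu)$, under which $w$ becomes $\varphi^{-1/q}w$. We may therefore suppose that the total mass is at most 3 and that $|u|,|w|\le1$. Partition the measure space into at most $\lceil6/\varepsilon\rceil^2$ sets, on each of which $u$ and $w$ oscillate by at most $\varepsilon/3$. The associated conditional expectation serves as $T$.

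(b) Let $A$ be symmetric with $Au=w$, and take $n$ and $T$ from (A). The operator $T^*AT$ is symmetric and has rank at most $n$. Moreover,
$$\|w-T^*ATu\|\le\varepsilon(2+\varepsilon)\|A\|\,\|u\|.$$
Correcting this error by Lemma 3.2 gives $\sigma_{n+2}\le\big((1+\varepsilon)^2+2\varepsilon(2+\varepsilon)\big)\sigma$. The factor tends to 1 as $\varepsilon\to0$. □

## 4 Interpolation by Gradients

Let $C^{1,1}(U)$ be the space of differentiable functions $g:U\to\mathbb R$ whose gradient has a finite global Lipschitz constant $\operatorname{Lip}\nabla g$. That constant is the supremum over $U$ of the local modulus $\operatorname{lip}\nabla g$. For functions $\varphi,\chi$ with locally Lipschitz gradients, and for $\eta\in C^2(\mathbb R)$, we have pointwise

$$\begin{aligned}\operatorname{lip}\nabla(\varphi\chi)&\le|\varphi|\operatorname{lip}\nabla\chi+|\chi|\operatorname{lip}\nabla\varphi+2\|\nabla\varphi\|\,\|\nabla\chi\|,\\ \operatorname{lip}\nabla(\eta\circ\varphi)&\le|\eta'(\varphi)|\operatorname{lip}\nabla\varphi+|\eta''(\varphi)|\,\|\nabla\varphi\|^2.\end{aligned}\tag{4.1}$$

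By a *control function* we mean a nonnegative $\omega\in C^{1,1}(U)$ with $\omega(0)=0$. Its sublevel sets may be unbounded; the square of a continuous linear functional is an example. If $\operatorname{Lip}\nabla\omega\le c$, the inequality $0\le\omega(x+h)\le\omega(x)+\langle\nabla\omega(x),h\rangle+c\|h\|^2/2$ gives

$$\|\nabla\omega(x)\|^2\le2c\,\omega(x),\qquad\omega(x)\le c\|x\|^2/2.\tag{4.2}$$

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For nonempty finite sets $K_k\subset U$, write $K_k\to0$ when $\max_{x\in K_k}\|x\|\to0$.

The next lemma replaces localization on balls. Its successive products of cutoffs are modeled on the usual construction of a partition of unity.

**Lemma 4.1** (gluing). *Let $K_k\to0$, and let $h_k\in C^{1,1}(U)$ satisfy*
$$\sup_k\operatorname{Lip}\nabla h_k<\infty,\qquad e_k:=\sup_U|h_k|+\sup_U\|\nabla h_k\|\to0.$$
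*Suppose there are control functions $\omega_k$ such that $h_k=0$ on $\{\omega_k\le3\}$ and $\omega_k>3$ on $K_k$. Then there is $g\in C^{1,1}(U)$ with $\nabla g(0)=0$ such that $g=h_k$ on a neighborhood of $K_k$ for infinitely many $k$, and*
$$\operatorname{lip}\nabla g(0)\le\limsup_k\operatorname{Lip}\nabla h_k,\qquad\operatorname{clm}\nabla g(0)\le\limsup_k\,\sup_{x\ne0}\frac{\|\nabla h_k(x)\|}{\|x\|}.\tag{4.3}$$

**Proof.** We choose indices $k_1<k_2<\cdots$ inductively. Given those before $k_j$, put
$$\theta_j=\prod_{i<j}\psi\circ\omega_{k_i},\qquad\theta_1=1.$$
Then $0\le\theta_j\le1$, and $\theta_j=1$ on an open ball about 0 of some radius $d_j>0$. By (4.1) and (4.2), both $\sup\|\nabla\theta_j\|$ and $\operatorname{Lip}\nabla\theta_j$ are bounded by some finite $C_j$. For every $k$,
$$\begin{aligned}\sup|\theta_jh_k|+\sup\|\nabla(\theta_jh_k)\|&\le(1+C_j)e_k,\\ \operatorname{Lip}\nabla(\theta_jh_k)&\le\operatorname{Lip}\nabla h_k+3C_je_k,\\ \|\nabla(\theta_jh_k)(x)\|&\le\|\nabla h_k(x)\|+C_je_k\|x\|/d_j.\end{aligned}\tag{4.4}$$
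The last line uses the vanishing of $\nabla\theta_j$ on the ball. Take $k_j$ so large that $K_{k_j}$ lies in this ball and that $(1+C_j)e_{k_j}$, $3C_je_{k_j}$ and $C_je_{k_j}/d_j$ are all at most $2^{-j}$.

Set $g_j=\theta_jh_{k_j}$ and $g=\sum_jg_j$. This series and the series of gradients converge uniformly, so $g$ is continuously differentiable. The sets
$$Z_j=\{x\mid\omega_{k_j}(x)\ge3,\ \ \omega_{k_i}(x)\le2\text{ for all }i<j\}$$
are closed and pairwise disjoint, and none contains 0. Each $g_j$ vanishes outside $Z_j$. In particular, $\nabla g(0)=0$.

In a finite sum of the $g_j$, every point has a neighborhood on which all terms but at most one vanish. The gradient of that sum therefore has Lipschitz constant at most the largest of the individual constants. Passing to the limit, we obtain
$$\operatorname{Lip}\nabla\sum_{j\ge J}g_j\le\sup_{j\ge J}\operatorname{Lip}\nabla g_j,\qquad\Big\|\nabla\sum_{j\ge J}g_j(x)\Big\|\le\sup_{j\ge J}\|\nabla g_j(x)\|.$$
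The case $J=1$ shows that $g\in C^{1,1}(U)$. For each $J$, the terms with $j<J$ vanish near 0, so (4.4) yields (4.3).

Finally, near $K_{k_j}$ we have $\theta_j=1$ and $\omega_{k_j}>3$. The first condition forces $\omega_{k_i}<2$ for $i<j$, so the earlier terms vanish there. The second makes the later terms vanish. Hence $g=h_{k_j}$ near $K_{k_j}$. □

Combining the lemma with the familiar logarithmic cutoff gives interpolation with no loss in the Lipschitz modulus.

**Theorem 4.2** (interpolation of symmetric operators). *Let $K_k\subset U\setminus\{0\}$ be nonempty finite sets with $K_k\to0$. Let $A_k\in L(U,U^*)$ be symmetric with $\|A_k\|\le r$. Assume either that the ranks of the $A_k$ are bounded or that $U$ satisfies* (S). *Then there is $g\in C^{1,1}(U)$ with $\nabla g(0)=0$ and $\operatorname{lip}\nabla g(0)\le r$ such that, for infinitely many $k$, one has $\nabla g=A_k$ on a neighborhood of $K_k$.*

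**Proof.** We first find control functions $\omega_k$ and a constant $c$, independent of $k$, such that
$$\operatorname{Lip}\nabla\omega_k\le c,\qquad\|A_kx\|^2\le\omega_k(x),\qquad|\langle A_kx,x\rangle|\le\omega_k(x).\tag{4.5}$$
Under (S), a fixed multiple of the square of the 2-smooth norm will do. Suppose instead that all ranks are at most $n$. An Auerbach basis of $U/\ker A_k$ provides at most $n$ functionals $x_i^*\in U^*$ of norm one with $d(x,\ker A_k)\le\sum_i|\langle x_i^*,x\rangle|$. We have $\|A_kx\|\le r\,d(x,\ker A_k)$ and, by symmetry, $|\langle A_kx,x\rangle|\le r\,d(x,\ker A_k)^2$. Thus we can take
$$\omega_k(x)=n\max\{r,r^2\}\sum_i\langle x_i^*,x\rangle^2.$$

For $0<t<1/e$, define $\eta_t(\xi)=\psi(\log\xi/\log t)$ for $\xi>0$, and $\eta_t(\xi)=0$ for $\xi\le0$. This smooth function vanishes for $\xi\le t^2$ and equals 1 for $\xi\ge t$. With $C_0$ depending only on $\psi$, it satisfies
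$$|\xi\eta_t'(\xi)|+|\xi^2\eta_t''(\xi)|\le C_0/|\log t|.\tag{4.6}$$

By (4.2), there are positive numbers $t_k\to0$ with $\omega_k<t_k^2$ on $K_k$. We discard the finitely many indices with $t_k\ge1/e$. For each $a\in K_k$, choose a functional $a^*$ of norm one with $\langle a^*,a\rangle=\|a\|$. Let $\tilde\omega_k$ be $\omega_k$ plus the average of the functions $\langle a^*,\cdot\rangle^2$ over $a\in K_k$. This control function is positive on $K_k$, dominates $\omega_k$, and has $\operatorname{Lip}\nabla\tilde\omega_k\le c+2$. Choose $\tau_k\in(0,t_k)$ with $\tilde\omega_k>\tau_k$ on $K_k$, and put
$$\chi_k=(1-\eta_{t_k}\circ\omega_k)\,(\eta_{\tau_k}\circ\tilde\omega_k),\qquad h_k(x)=\tfrac12\chi_k(x)\langle A_kx,x\rangle.$$
Near $K_k$ we have $\chi_k=1$, and hence $\nabla h_k=A_k$.

Apply (4.1), (4.2) and (4.6) to each factor of $\chi_k$, and then to their product. Since $\omega_k\le\tilde\omega_k$ and $|\log\tau_k|\ge|\log t_k|\ge1$, we get
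$$\sqrt{\omega_k}\,\|\nabla\chi_k\|+\omega_k\operatorname{lip}\nabla\chi_k\ \le\ \varepsilon_k:=C/|\log t_k|\quad\text{on }U,$$
where $C$ depends only on $c$ and $C_0$. By (4.1) and (4.5), it follows that $\operatorname{Lip}\nabla h_k\le r+2\varepsilon_k$.

The function $h_k$ vanishes on the open set $\{\omega_k>t_k\}$. Elsewhere, $|h_k|\le t_k$ and $\|\nabla h_k\|\le(1+\varepsilon_k)\sqrt{t_k}$. The control function $3\tilde\omega_k/\tau_k^2$ exceeds 3 on $K_k$, and $h_k$ vanishes wherever this function is at most 3. Lemma 4.1 now gives the result. □

If only the calmness modulus has to be controlled, symmetry can be bypassed by oscillation.

**Proposition 4.3** (interpolation with controlled calmness). *Let $0\ne u_k\to0$ in $U$, let $w_k\in U^*$ satisfy $\|w_k\|\le r\|u_k\|$, and let $r'>r$. Then there is $g\in C^{1,1}(U)$ with $\nabla g(0)=0$ and $\operatorname{clm}\nabla g(0)\le r'$ such that $\nabla g(u_k)=w_k$ for infinitely many $k$.*

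**Proof.** Take $\varepsilon\in(0,1)$ with $(r+\varepsilon)/(1-\varepsilon)\le r'$. Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1-\varepsilon]$ and to 1 on $[1,\infty)$. Fix $\alpha>0$ with $\alpha\sup|\eta'|\le\varepsilon$. Put $t_k=\|u_k\|$, choose $u_k^*$ of norm one with $\langle u_k^*,u_k\rangle=t_k$, and define
$$h_k(x)=\alpha t_k^2\,\eta\Big(\frac{\langle u_k^*,x\rangle}{t_k}\Big)\sin\Big(\frac{\langle w_k,x-u_k\rangle}{\alpha t_k^2}\Big).$$
Then $\nabla h_k(u_k)=w_k$, $|h_k|\le\alpha t_k^2$ and $\|\nabla h_k\|\le(r+\varepsilon)t_k$. Also
$$\operatorname{Lip}\nabla h_k\le r^2/\alpha+2r\sup|\eta'|+\alpha\sup|\eta''|.$$
The gradient vanishes when $\|x\|\le(1-\varepsilon)t_k$, so $\|\nabla h_k(x)\|\le r'\|x\|$ everywhere. Apply Lemma 4.1 with $K_k=\{u_k\}$ and $\omega_k=3\langle u_k^*,\cdot\rangle^2/((1-\varepsilon)t_k)^2$. □

## 5 Strong Metric Regularity

Let $X,Y,U$ be Banach spaces, and fix $Q\in L(X,U)$ and $P\in L(U^*,Y)$. Denote by $\mathcal G$ the class of functions $g:U\to\mathbb R$ that are differentiable near 0 with $\nabla g(0)=0$. For $F:X\rightrightarrows Y$, $(\bar x,\bar y)\in\operatorname{gph}F$ and $g\in\mathcal G$, define near $\bar x$
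$$F_g(x)=F(x)+P\,\nabla g\big(Q(x-\bar x)\big),$$
and set
$$\operatorname{rad}F(\bar x\,|\,\bar y)=\inf_{g\in\mathcal G}\Big\{\operatorname{lip}\nabla g(0)\ \Big|\ F_g\text{ not strongly regular at }\bar x\text{ for }\bar y\Big\}.\tag{5.1}$$

The *plain case* is that of the introduction: $U=X$, $Y=X^*$, and $P$ and $Q$ are identities. Another useful choice is an embedding $Q$ of $X$ into a larger space, with $P=Q^*$. It describes perturbations of an objective that are measured in a weaker norm.

**Definition 5.1** (critical sequences). *A sequence $(u_k,w_k)$ in $(U\setminus\{0\})\times U^*$ is critical if there are points $(x_k,y_k)$ and $(x_k',y_k')$, tending to $(\bar x,\bar y)$ in $\operatorname{gph}F$, such that*
$$u_k=Q(x_k-x_k'),\qquad\frac{\|y_k-y_k'+Pw_k\|}{\|x_k-x_k'\|}\to0.\tag{5.2}$$
*For $\gamma$ equal to $\nu$, $\sigma$ or $\sigma_n$, let $\rho[\gamma]$ be the infimum of $\liminf_k\gamma(u_k,w_k)$ over all critical sequences.*

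**Theorem 5.2** (structured radius theorem for strong regularity). *Let $F$ be strongly regular at $\bar x$ for $\bar y$. Then, for every $n\ge1$,*
$$\rho[\nu]\le\rho[\sigma]\le\operatorname{rad}F(\bar x\,|\,\bar y)\le\rho[\sigma_n].\tag{5.3}$$
*In particular, $\operatorname{rad}F(\bar x\,|\,\bar y)\le\delta(U)\rho[\nu]\le2\rho[\nu]$. If $U$ satisfies* (S) *or* (A), *then*
$$\operatorname{rad}F(\bar x\,|\,\bar y)=\rho[\sigma].$$
*For any $U$, the infimum in* (5.1) *keeps its value if $F_g$ is required to fail even metric regularity.*

**Proof.** The first inequality in (5.3) comes from Lemma 3.2. For the second, let $g\in\mathcal G$ satisfy $\operatorname{lip}\nabla g(0)<r<\rho[\sigma]$, and put $G(x)=P\nabla g(Q(x-\bar x))$. We claim that there is a constant $\kappa$ such that
$$\|x-x'\|\le\kappa\,\big\|y-y'+t\big(G(x)-G(x')\big)\big\|\tag{5.4}$$
for all $t\in[0,1]$ and all $(x,y),(x',y')\in\operatorname{gph}F$ in a fixed neighborhood of $(\bar x,\bar y)$.

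Otherwise there are $t_k\in[0,1]$ and graph points tending to $(\bar x,\bar y)$, with $x_k\ne x_k'$, for which (5.2) holds with
$$w_k=t_k\big[\nabla g(Q(x_k-\bar x))-\nabla g(Q(x_k'-\bar x))\big].$$
If $u_k=0$, then $w_k=0$. By (5.2) and the strong regularity of $F$, this happens only finitely often. A tail of $(u_k,w_k)$ is therefore critical. Lemma 3.3 gives $\sigma(u_k,w_k)\le r$ for large $k$, contrary to $r<\rho[\sigma]$. This proves (5.4).

We now use the method of continuity. Whenever $F+tG$ is strongly regular at $\bar x$ for $\bar y$, its modulus is at most $\kappa$ by (5.4). Theorem 2.2 then makes $F+t'G$ strongly regular as long as $|t'-t|\,\kappa\operatorname{lip}G(\bar x)<1$. Finitely many such steps lead from $t=0$ to $t=1$. Thus $F_g$ is strongly regular, and $\operatorname{rad}F(\bar x\,|\,\bar y)\ge\rho[\sigma]$.

For the upper bound, let $r>\rho[\sigma_n]$. After passing to a subsequence, we have a critical sequence and symmetric operators $A_k$ of rank at most $n$, with $\|A_k\|\le r$ and $A_ku_k=w_k$. The sets
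$$K_k=\{Q(x_k-\bar x),\ Q(x_k'-\bar x)\}\setminus\{0\}$$
are nonempty, because $u_k\ne0$, and they tend to 0. Take $g$ from Theorem 4.2, and define $G$ as before. For infinitely many $k$, the mappings $\nabla g$ and $A_k$ agree on $K_k\cup\{0\}$, so $G(x_k)-G(x_k')=Pw_k$. The points
$$(x_k,\ y_k+G(x_k)),\qquad(x_k',\ y_k'+G(x_k'))$$
tend to $(\bar x,\bar y)$ in $\operatorname{gph}F_g$. By (5.2), they rule out a single-valued Lipschitz localization of $F_g^{-1}$. Hence $\operatorname{rad}F(\bar x\,|\,\bar y)\le r$, which completes (5.3).

Taking $n=2$ and using Lemma 3.2 gives the bound $\delta(U)\rho[\nu]$. Under (S), the preceding construction needs no bound on the ranks, and so applies to every $r>\rho[\sigma]$. Under (A), Lemma 3.4 gives $\inf_n\rho[\sigma_n]=\rho[\sigma]$.

For the last assertion, suppose that $\operatorname{lip}\nabla g(0)<\infty$ and that $F_g=F+G$ is not strongly regular. By Theorem 2.2, there is a least $t_0\in(0,1]$ for which $F+t_0G$ is not strongly regular. Its graph is locally closed. If it were metrically regular, the moduli of $F+tG$ would be bounded for $t$ near $t_0$. These mappings are strongly regular for $t<t_0$. Applying Theorem 2.2 at such a $t$ close to $t_0$ would make $F+t_0G$ strongly regular, a contradiction. Thus $t_0g$ destroys metric regularity, and its gradient has no larger modulus than $\nabla g$. □

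**Corollary 5.3** (radius theorem for gradient perturbations). *Let $X$ be any Banach space, and let $F:X\rightrightarrows X^*$ be strongly regular at $\bar x$ for $\bar y$. In the plain case,*
$$\frac1{\operatorname{reg}F(\bar x\,|\,\bar y)}\le\operatorname{rad}F(\bar x\,|\,\bar y)\le\frac{\delta(X)}{\operatorname{reg}F(\bar x\,|\,\bar y)}\le\frac2{\operatorname{reg}F(\bar x\,|\,\bar y)}.\tag{5.5}$$
*With the lower limit taken as in* (2.1), *one also has*
$$\operatorname{rad}F(\bar x\,|\,\bar y)\ge\liminf\,\sigma(x-x',\,y-y'),\tag{5.6}$$
*and equality holds in* (5.6) *if $X$ satisfies* (S) *or* (A).

**Proof.** Condition (5.2) now says that $u_k=x_k-x_k'$ and $w_k=-(y_k-y_k')+o(\|u_k\|)$. By (2.1), $\rho[\nu]=1/\operatorname{reg}F(\bar x\,|\,\bar y)$. By (3.2) and the evenness of $\sigma(u,\cdot)$, the right side of (5.6) is $\rho[\sigma]$. □

The freedom in $P$ and $Q$ makes the unrestricted formula a special case of Theorem 5.2.

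**Example 5.4** (unrestricted perturbations). *Formula* (1.1) *holds for every strongly regular mapping between Banach spaces $X$ and $Y$.*

**Detail.** Theorem 2.2 gives the inequality "$\ge$", so we may suppose that $\operatorname{reg}F(\bar x\,|\,\bar y)>0$. Let $S$ be the unit sphere of $Y$, viewed as an index set. Give $U=X\times c_0(S)$ the sum norm, so that $U^*=X^*\times\ell_1(S)$ has the maximum norm. Define
$$Qx=(x,0),\qquad P(x^*,\lambda)=\sum_{e\in S}\lambda(e)\,e.$$
Both operators have norm one, so the left side of (1.1) is at most $\operatorname{rad}F(\bar x\,|\,\bar y)$.

Choose pairs of graph points for which $r_k=\|y_k-y_k'\|/\|x_k-x_k'\|$ converges to the lower limit (2.1). Let $e_k=(y_k'-y_k)/\|y_k'-y_k\|$, and let $u_k^*$ be a functional of norm one that norms $x_k-x_k'$. The operator
$$A_k(x,c)=r_k\big(c(e_k)\,u_k^*,\ \langle u_k^*,x\rangle\,\mathbf 1_{\{e_k\}}\big)$$
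is symmetric, has rank two and norm at most $r_k$, and satisfies $PA_kQ(x_k-x_k')=y_k'-y_k$. Thus $\rho[\sigma_2]\le1/\operatorname{reg}F(\bar x\,|\,\bar y)$, and (5.3) applies. □

## 6 Strong Metric Subregularity

We keep the setting of Section 5. Define $\operatorname{subrad}F(\bar x\,|\,\bar y)$ by (5.1), with strong subregularity in place of strong regularity. Call a critical sequence *anchored* if it can be obtained with $(x_k',y_k')=(\bar x,\bar y)$ for all $k$. Define $\rho_0[\gamma]$ in the same way as $\rho[\gamma]$, using anchored sequences only.

**Theorem 6.1** (structured radius theorem for strong subregularity). *Let $F$ be strongly subregular at $\bar x$ for $\bar y$.*

(a) *For every $n\ge1$,*
$$\rho_0[\nu]\le\rho_0[\sigma]\le\operatorname{subrad}F(\bar x\,|\,\bar y)\le\rho_0[\sigma_n].$$
*In particular, the radius is at most $\delta(U)\rho_0[\nu]$. It equals $\rho_0[\sigma]$ if $U$ satisfies* (S) *or* (A).

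(b) *With no condition on the spaces,*
$$\inf_{g\in\mathcal G}\Big\{\operatorname{clm}\nabla g(0)\ \Big|\ F_g\text{ not strongly subregular at }\bar x\text{ for }\bar y\Big\}=\rho_0[\nu].\tag{6.1}$$
*This infimum keeps its value if $g$ is also required to belong to $C^{1,1}(U)$.*

**Proof.** Suppose that $\operatorname{clm}\nabla g(0)<\infty$ and that $F_g$ is not strongly subregular. There are points $(x_k,z_k)\to(\bar x,\bar y)$ in $\operatorname{gph}F_g$ with $\|z_k-\bar y\|<\|x_k-\bar x\|/k$. Put
$$u_k=Q(x_k-\bar x),\qquad w_k=\nabla g(u_k),\qquad y_k=z_k-Pw_k.$$
Then $y_k\in F(x_k)$ and $y_k\to\bar y$. If $u_k=0$, then $y_k=z_k$, which strong subregularity of $F$ permits only finitely often. A tail of $(u_k,w_k)$ is therefore an anchored critical sequence. It shows that $\rho_0[\nu]\le\operatorname{clm}\nabla g(0)$ and, by Lemma 3.3, that $\rho_0[\sigma]\le\operatorname{lip}\nabla g(0)$. Both lower bounds follow.

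Conversely, let $(u_k,w_k)$ be an anchored critical sequence. Suppose $g\in C^{1,1}(U)$ has $\nabla g(0)=0$ and $\nabla g(u_k)=w_k$ for infinitely many $k$. Along those indices, $(x_k,y_k+Pw_k)$ tends to $(\bar x,\bar y)$ in $\operatorname{gph}F_g$. By (5.2), $F_g$ is not strongly subregular.

If $r>\rho_0[\sigma_n]$, Theorem 4.2 with $K_k=\{u_k\}$ supplies such a $g$, for a suitable sequence, with $\operatorname{lip}\nabla g(0)\le r$. Under (S), it does so for every $r>\rho_0[\sigma]$. Lemmas 3.2 and 3.4 give the rest of (a). If $r'>\rho_0[\nu]$, Proposition 4.3 supplies such a $g$ with $\operatorname{clm}\nabla g(0)\le r'$. This proves (b). □

**Corollary 6.2** (gradient perturbations). *Let $X$ be any Banach space, and let $F:X\rightrightarrows X^*$ be strongly subregular at $\bar x$ for $\bar y$. In the plain case, the infimum in* (6.1) *equals $1/\operatorname{subreg}F(\bar x\,|\,\bar y)$, and*
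$$\frac1{\operatorname{subreg}F(\bar x\,|\,\bar y)}\le\operatorname{subrad}F(\bar x\,|\,\bar y)\le\frac{\delta(X)}{\operatorname{subreg}F(\bar x\,|\,\bar y)}.\tag{6.2}$$
*Moreover,*
$$\operatorname{subrad}F(\bar x\,|\,\bar y)\ge\liminf_{\substack{(x,y)\to(\bar x,\bar y)\\ y\in F(x),\ x\ne\bar x}}\sigma(x-\bar x,\,y-\bar y),\tag{6.3}$$
*with equality if $X$ satisfies* (S) *or* (A).

**Proof.** Evaluate $\rho_0[\nu]$ and $\rho_0[\sigma]$ as in the proof of Corollary 5.3. □

We next show that the factors in (5.5) and (6.2) cannot in general be improved. Let $\Gamma(X)$ be the least constant that can replace $\delta(X)$ in the second inequality of (5.5) for all strongly regular $F$. Define $\Gamma_0(X)$ likewise from (6.2), for all strongly subregular $F$.

**Theorem 6.3** (sharp constants). *For every Banach space $X$, both $\Gamma(X)$ and $\Gamma_0(X)$ lie between*
$$\sup_{\|u\|=\|z\|=1}\ \frac4{\|u+z\|^2+\|u-z\|^2}\tag{6.4}$$
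*and $\delta(X)$. Each equals 1 if and only if the norm of $X$ comes from an inner product. Each equals $2^{|1-2/p|}$ if $X$ is an $L_p$ space of dimension at least two, $1\le p\le\infty$.*

**Proof.** The upper bound has already been proved. Given unit vectors $u,z\in X$, define $F$ by $F^{-1}(y)=\langle y,z\rangle u$. It is strongly regular at 0 for 0, and both of its moduli equal 1.

Consider two graph points with $x\ne x'$. Then $x-x'=\tau u$, where $\tau=\langle y-y',z\rangle\ne0$. If $A$ is symmetric and $A(x-x')=y-y'$, pairing with $z$ gives $\langle Au,z\rangle=1$. Consequently,
$$4=\langle A(u+z),u+z\rangle-\langle A(u-z),u-z\rangle\le\|A\|\big(\|u+z\|^2+\|u-z\|^2\big).$$
The lower bound (6.4) now follows from (5.6) and (6.3).

In a Hilbert space, (6.4) and $\delta(X)$ both equal 1. Conversely, if either constant equals 1, then $\|u+z\|^2+\|u-z\|^2\ge4$ for all unit vectors $u,z$. By Schoenberg's theorem [18], a real normed space with this property is an inner product space.

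In $L_p$, take unit vectors $e_1,e_2$ with disjoint supports. For $p\ge2$, the pair $u=e_1$, $z=e_2$ gives the value $2^{1-2/p}$ in (6.4). For $p\le2$, the pair $2^{-1/p}(e_1\pm e_2)$ gives $2^{2/p-1}$. These values match the upper bound in (3.1). □

A related characterization of inner product spaces, through the norms of symmetric bilinear forms, is due to Benítez and Sarantopoulos [1].

Corollary 6.2 and Theorem 6.3 show that the choice between the calmness modulus and the Lipschitz modulus matters for gradients. The two resulting radii of strong subregularity agree for every strongly subregular $F$ only in Hilbert spaces.

## 7 Applications to Optimization and Variational Inequalities

Let $f:X\to(-\infty,\infty]$ be finite at $\bar x$. Following Poliquin and Rockafellar [17], call $\bar x$ a *tilt-stable minimizer* of $f$ if, for some $a>0$, the mapping
$$M(y)=\operatorname{argmin}\big\{f(x)-\langle y,x\rangle\ \big|\ \|x-\bar x\|\le a\big\}$$
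is single-valued and Lipschitz near $0\in X^*$, with $M(0)=\bar x$. Decreasing $a$ does not change $M$ near 0. Set $\operatorname{tilt}f(\bar x)=\operatorname{lip}M(0)$, and let $T_f$ be the inverse of the restriction of $M$ to a small neighborhood of 0. Then $T_f$ is strongly regular at $\bar x$ for 0, with modulus $\operatorname{tilt}f(\bar x)$.

All radii in this section refer to the plain case. The next theorem assumes neither convexity nor prox-regularity of $f$.

**Theorem 7.1** (radius theorem for tilt stability). *Let $\bar x$ be a tilt-stable minimizer of a function $f$ on an arbitrary Banach space. Then*
$$\inf_{\nabla g(\bar x)=0}\Big\{\operatorname{lip}\nabla g(\bar x)\ \Big|\ \bar x\text{ not a tilt-stable minimizer of }f+g\Big\}=\operatorname{rad}T_f(\bar x\,|\,0)=\frac1{\operatorname{tilt}f(\bar x)},$$
*where $g:X\to\mathbb R$ ranges over functions differentiable near $\bar x$.*

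**Proof.** Take $\bar x=0$, and fix $\kappa>\operatorname{tilt}f(0)$. We begin with the standard conjugacy argument for uniform quadratic growth (compare [8]), keeping track of the constant.

On a ball about 0 where $M$ has Lipschitz constant $\kappa$, the function
$$\varphi(y)=\max_{\|x\|\le a}\{\langle y,x\rangle-f(x)\}$$
is finite and convex, and $M(y)$ is a subgradient at $y$. Integration along segments in that ball gives
$$\varphi(y+h)\le\varphi(y)+\langle h,M(y)\rangle+\tfrac\kappa2\|h\|^2.$$
For $x$ and $y$ near 0, choose $h$ with $\|h\|=\|x-M(y)\|/\kappa$ and $\langle h,x-M(y)\rangle=\|x-M(y)\|^2/\kappa$. The inequality $f(x)\ge\langle y+h,x\rangle-\varphi(y+h)$ then yields
$$f(x)\ge f(M(y))+\langle y,x-M(y)\rangle+\frac1{2\kappa}\|x-M(y)\|^2.\tag{7.1}$$
Put $x=M(y')$, interchange $y$ and $y'$, and add the two inequalities. For $y,y'$ near 0, this gives
$$\langle y-y',\,M(y)-M(y')\rangle\ge\|M(y)-M(y')\|^2/\kappa.\tag{7.2}$$

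We can now evaluate $\operatorname{rad}T_f(0\,|\,0)$. It is at least $1/\operatorname{tilt}f(0)$ by (5.5), so we may suppose that $\operatorname{tilt}f(0)>0$. Choose $y_k,y_k'\to0$ such that $u_k=M(y_k)-M(y_k')$ and $v_k=y_k-y_k'$ satisfy $\|u_k\|/\|v_k\|\to\operatorname{tilt}f(0)$. For large $k$, the operator
$$A_kx=-\frac{\langle v_k,x\rangle}{\langle v_k,u_k\rangle}\,v_k$$
is well defined by (7.2). It is symmetric, has rank one, and takes $u_k$ to $-v_k$. Its norm is at most $\kappa\|v_k\|^2/\|u_k\|^2$. The sequence $(u_k,-v_k)$ is critical, so Theorem 5.2 bounds the radius by $\kappa/(\operatorname{tilt}f(0))^2$. Letting $\kappa$ decrease to $\operatorname{tilt}f(0)$ proves the second equality of the theorem.

Next let $\nabla g(0)=0$ and $\operatorname{lip}\nabla g(0)<1/\operatorname{tilt}f(0)$. Choose $\kappa>\operatorname{tilt}f(0)$ and $\lambda>\operatorname{lip}\nabla g(0)$ with $\kappa\lambda<1$. By Theorem 2.2, $(T_f+\nabla g)^{-1}$ has a single-valued Lipschitz localization $s$. For $z$ near 0, we have $s(z)=M(y)$ with $y=z-\nabla g(s(z))$. Add to (7.1) the inequality
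$$g(x)\ge g(s(z))+\langle\nabla g(s(z)),x-s(z)\rangle-\tfrac\lambda2\|x-s(z)\|^2.$$
Since $1/\kappa>\lambda$, the sum shows that $s(z)$ is the unique minimizer of $f+g-\langle z,\cdot\rangle$ on a fixed small ball. Hence 0 is tilt-stable for $f+g$, and
$$\operatorname{gph}T_{f+g}=\operatorname{gph}(T_f+\nabla g)\quad\text{near }(0,0).\tag{7.3}$$
In particular, the infimum in the theorem is at least $1/\operatorname{tilt}f(0)$.

Finally, take $g$ with $\nabla g(0)=0$ and $\operatorname{lip}\nabla g(0)<\infty$ for which $T_f+\nabla g$ is not strongly regular. Suppose that 0 were tilt-stable for $f+tg$ for every $t\in[0,1]$. Apply (7.3) to the function $f+tg$ and the perturbation $(t'-t)g$, with $t'$ near $t$. It shows that the germ at $(0,0)$ of $\operatorname{gph}(T_{f+tg}-t\nabla g)$ is locally constant in $t$, and hence constant on $[0,1]$. Then $T_f+\nabla g$ agrees locally with the strongly regular mapping $T_{f+g}$, a contradiction. Thus some $tg$ with $t\in[0,1]$ destroys tilt stability, and the infimum is at most $\operatorname{rad}T_f(0\,|\,0)$. □

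**Corollary 7.2** (convex optimization). *Let $f$ be a proper convex function on an arbitrary Banach space, with $\partial f$ strongly regular at $\bar x$ for $\bar y$. Then*
$$\operatorname{rad}\partial f(\bar x\,|\,\bar y)=\frac1{\operatorname{reg}\partial f(\bar x\,|\,\bar y)}.$$

**Proof.** Subtracting a linear function, we may take $\bar y=0$. The set $(\partial f)^{-1}(y)$ is the convex set of minimizers of $f-\langle y,\cdot\rangle$. For $y$ near 0, the point given by the single-valued localization is isolated in this set, and so is its only element. Hence $\bar x$ is tilt-stable, and $T_f$ agrees with $\partial f$ near $(\bar x,0)$. Apply Theorem 7.1. □

In Example 2.3, the radius with respect to gradients is therefore 1, although no affine perturbation of any size destroys strong regularity.

For variational inequalities in Hilbert space, the radius values in [6, Corollary 6.2] are already obtained with gradients. The original operator need not be a gradient or be monotone.

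**Corollary 7.3** (variational inequalities). *Let $X$ be a Hilbert space, $C\subset X$ a closed convex set with normal cone mapping $N_C$, and $\Phi:X\to X^*$ a continuously differentiable mapping. Let $F=\Phi+N_C$ and $\bar y\in F(\bar x)$, and put*
$$F_0(x)=\Phi(\bar x)+D\Phi(\bar x)(x-\bar x)+N_C(x).$$

(a) *If $F_0$ is strongly regular at $\bar x$ for $\bar y$, then $\operatorname{rad}F(\bar x\,|\,\bar y)=1/\operatorname{reg}F_0(\bar x\,|\,\bar y)$.*

(b) *If $F_0$ is strongly subregular at $\bar x$ for $\bar y$, then $\operatorname{subrad}F(\bar x\,|\,\bar y)=1/\operatorname{subreg}F_0(\bar x\,|\,\bar y)$.*

**Proof.** By [6, Theorem 6.1], each property passes from $F_0$ to $F$ with the same modulus. Apply (5.5) and (6.2) with $\delta(X)=1$. □

## 8 Final Remarks

For a mapping from a Banach space to its dual, restricting the perturbations to gradients enlarges the radius of strong regularity or strong subregularity by a factor of at most two. The worst case already occurs in the plane with the $\ell_1$ or $\ell_\infty$ norm. Infinite dimensionality and the absence of smooth bump functions do not increase this universal constant, although they can force the perturbation to be nonlinear. For tilt-stable minimizers there is no enlargement in any Banach space.

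Two questions are not settled here. We have proved equality in (5.6) and (6.3) only under (S) or (A). Removing those conditions by the present method would require interpolating symmetric operators of unbounded rank without a 2-smooth norm. We have also treated the loss of metric regularity only for mappings that are strongly regular to begin with. Whether (1.2) extends to the radius of metric regularity of all closed-graph mappings in arbitrary Banach spaces is left open.
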